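\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bT}{\mathbf T}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\step}[2]{\medskip\noindent\textbf{\underline{Step #1: #2.}}}

\title{A Sharp Threshold for Block Coding:\\ Zero-Error Shannon Capacity of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Block coding increases the zero-error rate of odd cycles and of various specially constructed graphs. We ask whether it increases the rate of a typical graph, and settle this question, to leading order, for the two standard models of sparse random graphs.

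For the Erd\H{o}s--R\'enyi graph $G=G(n,c/n)$ there is a sharp threshold at $c=e$. For $c\le e$, leaf removal shows that the Shannon capacity is $\Theta(G)=\alpha(G)+o(n)$. For every $c>e$ we prove that $\Theta(G)\ge\alpha(G)+\Omega(n)$ with high probability. The gain appears already at blocklength two, and no finite blocklength attains the capacity. A linear gain at blocklength two also holds for random $\Delta$-regular graphs, for every $\Delta\ge3$.

The codes come from Gao's product construction, which underlies the recent lower bounds for $C_7$. It requires two nearly maximum independent sets in a special relative position. We show that such a pair exists without constructing either set or determining its size.
\end{abstract}

\section{Introduction}

A zero-error code is a set of channel inputs that the receiver can never confuse~\cite{Shannon1956}. Join two inputs by an edge if they can produce the same output. Codes for one use of the channel are then the independent sets of the resulting graph $G$, and codes for $d$ uses are the independent sets of the strong power $G^{\boxtimes d}$. The Shannon capacity is
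\[
\Theta(G)=\sup_{d\ge1}\alpha(G^{\boxtimes d})^{1/d}.
\]
Repeating an optimal one-use code gives $\Theta(G)\ge\alpha(G)$. The difficulty of the subject is that this inequality can be strict: the pentagon has $\alpha(C_5)=2$ and $\Theta(C_5)=\sqrt5$~\cite{Shannon1956,Lovasz1979}.

\paragraph{Does block coding help a typical channel?}
The standard examples with $\Theta>\alpha$ are cycles, algebraic graphs, and graphs into which a symmetry has been planted~\cite{Alon1998,AlonLubetzky2006}. For an ordinary random graph, one may suspect that block coding has little to exploit. Alon~\cite{Alon1998} conjectured that $\Theta(G(n,1/2))$ has the same order of magnitude as the independence number. Upper bounds come from the Lov\'asz theta function~\cite{Juhasz1982,CojaOghlan2005}. To our knowledge, no lower bound of the form $(1+\varepsilon)\alpha$ was known for Erd\H{o}s--R\'enyi or random regular graphs of bounded average degree. Table~\ref{tab:progress} summarizes the situation.

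\paragraph{Overview of progress on product constructions.}
Itty, Rosin, Carstensen, and Reichman~\cite{Itty2026} improved the lower bound on $\Theta(C_7)$ by modifying the square of the Polak--Schrijver code~\cite{PolakSchrijver2019}. Gao~\cite{Gao2026} identified the structure that permits this modification and made it recursive. Buys, Polak, and Zuiddam~\cite{BPZ2026} and Tandon~\cite{Tandon2026} obtained further improvements, and Tandon asked whether these principles extend to other graphs of unknown capacity. Each of these applications starts from an explicit gadget found by computer search. We show that sparse random graphs contain such gadgets with linearly many private pairs.

\begin{table}[t]
\centering
\caption{Shannon capacity of random graphs. All bounds hold with high probability.}
\label{tab:progress}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Model}&\textbf{Bound}&\textbf{Source}\\
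\midrule
$G(n,1/2)$&$\alpha\le\Theta\le O(\sqrt n)$&Juh\'asz~\cite{Juhasz1982}\\
$G(n,c/n)$, $c$ large&$\alpha\le\Theta\le O(n/\sqrt c)$&Coja-Oghlan~\cite{CojaOghlan2005}\\
$G(n,c/n)$, $c\le e$&$\Theta=\alpha+o(n)$&from Karp and Sipser~\cite{KarpSipser1981}\\
\midrule
random $\Delta$-regular, $\Delta\ge3$&$\Theta\ge\alpha+\Omega(n)$&\textbf{Theorem~\ref{thm:regular}}\\
$G(n,c/n)$, $c>e$&$\Theta\ge\alpha+\Omega(n)$&\textbf{Theorem~\ref{thm:main}}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution and organization of the paper.}
Let $G$ be $G(n,c/n)$ with fixed $c>e$, or a random $\Delta$-regular graph with fixed $\Delta\ge3$. We prove that, with high probability,
\begin{equation}\label{eq:main}
\alpha(G\boxtimes G)\ge\alpha(G)^2+\varepsilon n^2,
\qquad\text{and hence}\qquad
\Theta(G)\ge\alpha(G)+\varepsilon n/3,
\end{equation}
where $\varepsilon\in(0,1)$ depends only on $c$ or $\Delta$. Both parameter ranges are best possible. The proof does not give an explicit value of $\varepsilon$.

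Section~\ref{sec:background} collects background, including Gao's product. Section~\ref{sec:gadgets} reduces \eqref{eq:main} to two statements about independent sets of $G$ itself and proves them for regular graphs. Section~\ref{sec:ER} establishes the threshold for $G(n,c/n)$ and shows that above it the capacity is not attained at any blocklength. The constant $e$ enters through a lemma on Galton--Watson trees, proved in Appendix~\ref{app:tree}.

Several of the tools are adapted from earlier work. Comparing graphs that differ in a few vertices is the cavity method, in the spirit of~\cite{ASS2003}. The tree recursion we use is studied, with random weights, in~\cite{GNS2006}. Testing it with two coupled trees follows the theory of endogeny of Aldous and Bandyopadhyay~\cite{AB2005}. The use of stability under resampling is related to work on low-degree algorithms~\cite{Wein2021}. The significance of $c=e$ for optimal independent sets was predicted in statistical physics~\cite{WeigtHartmann2000}.

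\section{Problem Statement and Background}\label{sec:background}

\subsection{The two-use coding gain}

Two vertices are \emph{confusable} if they are equal or adjacent, and \emph{separated} otherwise. Two words in $G^{\boxtimes d}$ are separated if they are separated in some coordinate. We write $N(S)$ for the closed neighborhood of $S$. For a graph on $n$ vertices, define
\[
\Gamma(G)=\alpha(G\boxtimes G)-\alpha(G)^2,
\qquad
h_G(S)=\alpha(G)-\alpha(G-S).
\]
Thus $\Gamma$ is the gain from coding over two uses, and $h_G(S)$ is the cost of vacating $S$.

Let $\STAB(G)$ be the convex hull of the indicator vectors of the independent sets of $G$. We use the normalized inner product $\langle x,y\rangle=\frac1n\sum_vx_vy_v$ and its norm $\|\cdot\|$. The abbreviation ``whp'' means with probability tending to one.

\subsection{Sparse random graphs}

We use the following standard facts.

\begin{enumerate}
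\item[(F1)] \emph{Leaf removal}~\cite{KarpSipser1981,AFP1998}. Repeatedly delete an isolated vertex, or a leaf together with its neighbor. For $G(n,c/n)$ with $c\le e$, the graph that remains has $o(n)$ vertices whp.

\item[(F2)] \emph{Regular graphs}~\cite{BGT2013,Bollobas1981}. For $\Delta\ge3$, the ratio $\alpha/n$ of a random $\Delta$-regular graph converges in probability to a constant $\rho<1/2$. The same holds in the configuration model, which matches $\Delta$ half-edges per vertex uniformly at random. Loops and edge multiplicities are ignored when we speak of independence.

\item[(F3)] \emph{Local limits}. For fixed $r$, the empirical distribution of rooted $r$-balls in $G(n,c/n)$ converges in probability to that of the Poisson$(c)$ Galton--Watson tree. In the configuration model, the expected number of vertices whose $r$-ball is not a tree is $O(1)$.

\item[(F4)] \emph{Concentration}. Changing the edges at one vertex changes $\Gamma$ by at most $4n$. Hence $\Gamma=\E\Gamma+o(n^2)$ whp in both models, by Azuma's inequality with vertex exposure or switchings~\cite{Wormald1999}. The configuration model is simple with probability bounded away from zero.
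\end{enumerate}

By (F4), to prove \eqref{eq:main} it suffices to show that $\liminf\E\Gamma/n^2>0$. For regular graphs this may be done in the configuration model.

\subsection{Gao's product construction}

A pair $(r,q)$ is \emph{private} for an independent set $I$ if $q\notin I$ and $N(q)\cap I=\{r\}$. We need the following case of Gao's product lemma, and include its short proof.

\begin{lemma}[Gao~\cite{Gao2026}]\label{lem:gao}
Let $I$ and $X$ be independent sets of $G$. Let $(r_1,q_1),\dots,(r_t,q_t)$ be disjoint private pairs for $I$, and put $R=\{r_i\}$ and $Q=\{q_i\}$. If $Q$ is independent and $X\cap N(R)\cap N(Q)=\varnothing$, then
\[
\alpha(G\boxtimes G)\ge(|I|-t)^2+2t|X|.
\]
\end{lemma}

\begin{proof}
For $x\in X$, let $P(x)$ be one of $R,Q$ that is separated from $x$, and let $P'(x)$ be the other. With $B=I\setminus R$, take the three families
\[
B\times B,\qquad\{(p,x):x\in X,\ p\in P'(x)\},\qquad\{(y,p):y\in X,\ p\in P(y)\}.
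\]
Each is independent. The first is separated from the others because $B$ is separated from $R\cup Q$. A word of the second family and a word of the third are separated in the second coordinate if $P(x)=P(y)$, and in the first coordinate otherwise.
\end{proof}

\noindent\textit{Example 1. In $C_7$, take $I=\{0,2,4\}$, the private pair $(0,6)$, and $X=\{1,3,5\}$. The lemma gives a code with $2^2+2\cdot3=10$ words.}

\section{Gao Gadgets from Loose Edges}\label{sec:gadgets}

\paragraph{Motivation.}
The bound of Lemma~\ref{lem:gao} equals $|I|^2+t^2-2t(|I|-|X|)$. We therefore want a nearly maximum independent set $I$ with linearly many private pairs, and a nearly maximum set $X$ that avoids many of them. Private pairs alone are not enough. Forests have many, but every maximum independent set of a forest meets all of them. We obtain $I$ and $X$ by separate arguments, and specify $X$ only through its vertex marginals.

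\begin{definition}[Loose edge]
Fix $\Delta\ge3$. An edge $uv$ is \emph{loose} for an independent set $I$ if $u$ and $v$ have no common neighbor, every vertex of $N(\{u,v\})$ has degree at most $\Delta$, and $I\cap N(\{u,v\})$ equals $\{u\}$ or $\{v\}$. Let $\mathcal L(I)$ be the set of loose edges. A set \emph{misses} $uv$ if it contains neither endpoint.
\end{definition}

In Example 1, the edge $\{0,6\}$ is loose for $I$ and is missed by $X$.

\begin{proposition}[Averaged product bound]\label{prop:average}
Let $I$ be an independent set of an $n$-vertex graph $G$, let $x\in\STAB(G)$, and put $\Lambda=\sum_{uv\in\mathcal L(I)}(1-x_u-x_v)$. Then
\[
\alpha(G\boxtimes G)\ge|I|^2+\Bigl(\frac{\Lambda}{2\Delta^3}\Bigr)^2-2n\Bigl(\alpha(G)-\sum_vx_v\Bigr).
\]
\end{proposition}

\begin{proof}
Let $X$ be a random independent set with $\E\one_X=x$. It misses $\Lambda$ loose edges on average.

The closed neighborhood of a loose edge has at most $2\Delta$ vertices, and each of them lies in at most $\Delta^2$ such neighborhoods. So we can greedily select at least a $1/(2\Delta^3)$ fraction of the missed loose edges with pairwise disjoint closed neighborhoods. Let $t$ be their number.

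The selected edges are private pairs, $Q$ is independent, and $N(R)\cap N(Q)=R\cup Q$ is disjoint from $X$. Lemma~\ref{lem:gao} gives
\[
\alpha(G\boxtimes G)\ge|I|^2+t^2-2n(\alpha(G)-|X|).
\]
Take expectations and use $\E t^2\ge(\E t)^2$.
\end{proof}

Loose edges will be produced by a small tree. For $b\ge2$, let $F_b$ consist of an edge $uv$, of $b$ further \emph{middle} vertices attached to each of $u$ and $v$, and of $b$ \emph{tips} attached to each middle vertex.

\begin{lemma}[Forcing tree]\label{lem:force}
Let $\Delta=b+1$. Suppose that $F_b$ is an induced subgraph of $G$ and that only its tips have neighbors in $G'=G-F_b$. Let $S_z$ be the set of neighbors of a tip $z$ in $G'$.
\begin{enumerate}
\item[(i)] If $h_{G'}(\bigcup_zS_z)=0$, then $uv$ is loose for every maximum independent set of $G$.
\item[(ii)] If $b=2$ and $h_{G'}(S_z)\ge6$ for every tip $z$, then every maximum independent set of $G$ misses $uv$.
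\end{enumerate}
\end{lemma}

\begin{proof}
A maximum independent set of $F_b$ consists of all the tips and one of $u,v$. In case (i) we have $\alpha(G)=\alpha(G')+\alpha(F_b)$, so every maximum independent set of $G$ restricts to such a set.

In case (ii), an independent set containing a tip has size at most $\alpha(G')-6+9$. The four middle vertices give $\alpha(G)\ge\alpha(G')+4$. So a maximum independent set contains no tip, and therefore contains all four middle vertices.
\end{proof}

The point $x$ will be the Euclidean projection of a target vector $y\in[0,1]^n$ onto $\STAB(G)$. We call $w=y-x$ the \emph{residual}. It has entries in $[-1,1]$ and commutes with relabeling of the vertices. The defining inequality of a projection gives
\begin{equation}\label{eq:separate}
\|w\|^2\le\langle w,y-\one_X\rangle\qquad\text{for every independent set }X.
\end{equation}
A maximum independent set may change completely when one edge is added. The residual does not.

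\begin{lemma}[Stability of the residual]\label{lem:stable}
Let $w$ and $w'$ be the residuals for $(G,y)$ and $(G',y')$ on the same vertex set. If $G-Z=G'-Z$ and $y=y'$ outside $Z$, then $\|w-w'\|^2\le6|Z|/n$.
\end{lemma}

\begin{proof}
Let $x,x'$ be the two projections and put $\zeta=|Z|/n$. Obtain $\tilde x$ from $x$ by setting the coordinates in $Z$ to zero. Then $\tilde x\in\STAB(G')$, so
\[
\|w'\|^2+\|x'-\tilde x\|^2\le\|y'-\tilde x\|^2\le\|w\|^2+\zeta.
\]
By symmetry $\|w\|^2\le\|w'\|^2+\zeta$, and hence $\|x'-\tilde x\|^2\le2\zeta$. Outside $Z$ we have $w-w'=x'-\tilde x$. The coordinates in $Z$ contribute at most $4\zeta$.
\end{proof}

\subsection{Warmup: Random regular graphs}

\begin{theorem}\label{thm:regular}
For every $\Delta\ge3$ there is $\varepsilon>0$ such that a uniformly random $\Delta$-regular graph on $n$ vertices satisfies \eqref{eq:main} whp.
\end{theorem}

\begin{proof}
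Let $G$ be the configuration model on $n$ vertices, and put $b=\Delta-1$.

\step{1}{Graphs with ports}
Let $\mathcal G(m,K)$ have $m$ vertices with $\Delta$ half-edges each, joined by a uniformly random partial matching that leaves exactly $K$ half-edges unmatched. Call these half-edges \emph{ports}. For a set $S$ of ports, $h(S)$ denotes the cost of vacating their vertices. Put $A(m,K)=\E\alpha(\mathcal G(m,K))$.

To \emph{prune} at a port is to delete the closed neighborhood of its vertex. Consider three operations: deleting a fixed vertex, joining two uniformly random ports, and pruning at a uniformly random port. By symmetry of the remaining half-edges, each produces a graph that is exactly uniform given its new parameters.

In particular, $A$ is Lipschitz in $(m,K)$, with a constant depending only on $\Delta$. By (F2) there is $e_n=o(n)$ such that $|A(m,K)-\rho m|\le e_n$ whenever $n/2\le m\le2n$ and $K\le3\sqrt n$. Choose $L=o(n)$ with $e_n+\sqrt n=o(L)$. Let $G^*=\mathcal G(m,K)$, where $(m,K)$ is uniform subject to
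\[
n\le m\le n+L,\qquad\sqrt n\le K\le2\sqrt n,\qquad K\equiv\Delta m\pmod2.
\]
Telescoping in $m$ gives, for every fixed even $a$,
\begin{equation}\label{eq:slope}
\E[A(m,K)-A(m-a,K)]=a\rho+o(1).
\end{equation}

We will also use the following \emph{sampling property}. Explore a bounded neighborhood of a random port or a random edge of $G^*$. Since $K=o(n)$, whp the exploration finds a tree with no further ports. Delete a prescribed subtree containing the starting point. Then the remaining graph, with its newly created ports, is within $o(1)$ in total variation of $G^*$ with a uniform sample of ports, up to relabeling. Indeed, the unexplored matching is uniform, in both cases the distinguished ports lie on distinct vertices whp, and a bounded shift changes the law of $(m,K)$ by $o(1)$.

\step{2}{Ports can be vacated at no cost}
Let $S_k$ be a uniform sample of $k$ ports of $G^*$. We claim that
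\begin{equation}\label{eq:free}
\liminf_{n\to\infty}\Pp\bigl(h(S_k)=0\bigr)>0\qquad\text{for every }k.
\end{equation}
Suppose that this probability tends to zero along a subsequence, for some $k$. Fix a maximum independent set of $G^*$, and let $\beta$ be the fraction of ports whose vertices lie outside it. Then $\E\beta^k\to0$, so the vertex of a random port lies in this set whp. Consequently,
\begin{equation}\label{eq:greedy}
\text{pruning at a random port lowers $\alpha$ by exactly one, whp.}
\end{equation}

Prune $j$ times, first at a random port and afterwards at ports created by earlier prunings. By the sampling property, \eqref{eq:greedy} applies each time. The remaining graph $G'$ has $\alpha(G')=\alpha(G^*)-j$ whp, and it has a set $S$ of $1+j(b^2-1)$ newly created ports.

The deleted tree consists of the $j$ vertices at which we pruned and of $jb$ others. The latter are independent, and their neighbors in $G'$ are the vertices of $S$. Hence $\alpha(G^*)\ge\alpha(G')-h_{G'}(S)+jb$, that is,
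\[
h_{G'}(S)\ge j(b-1)=(|S|-1)/\Delta.
\]
The sampling property and the monotonicity of $h$ now give, for every fixed $s$,
\begin{equation}\label{eq:cost}
h(S_s)\ge(s-b^2)/\Delta\qquad\text{whp}.
\end{equation}

Start again from $G^*$ and prune $2j$ times at uniformly random ports. Whp this deletes $2j\Delta$ vertices, lowers $\alpha$ by $2j$, and raises the number of ports by $2s$, where $s=j(b^2-1)=j\Delta(\Delta-2)$. Next join $s$ random pairs of ports. An independent set must vacate one port of each pair. Applying \eqref{eq:cost} to each of the $2^s$ choices shows that $\alpha$ drops by at least $(s-b^2)/\Delta$ more, whp.

The final parameters are $(m-2j\Delta,K)$ whp, and are always within a bounded distance of this pair. The final graph is uniform given its parameters, and $A$ is Lipschitz. So \eqref{eq:slope} yields
\[
2j\Delta\rho\ge2j+j(\Delta-2)-b^2/\Delta=j\Delta-b^2/\Delta.
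\]
Letting $j\to\infty$ gives $\rho\ge1/2$, contrary to (F2). This proves \eqref{eq:free}.

\step{3}{The main independent set}
A random edge of $G^*$ is whp the central edge of an induced copy of $F_b$ with $2b^3$ outgoing edges. Combine the sampling property, \eqref{eq:free} with $k=2b^3$, and Lemma~\ref{lem:force}(i). With probability bounded away from zero, the edge is loose for every maximum independent set of $G^*$.

Deleting the last $m-n$ vertices of $G^*$ and completing the matching uniformly produces $G$. This affects only $o(n)$ vertices. Removing them from a maximum independent set of $G^*$ gives an independent set $I$ of $G$ with
\begin{equation}\label{eq:I}
|I|\ge\alpha(G)-o(n),\qquad\E|\mathcal L(I)|\ge\delta n,
\end{equation}
for some $\delta>0$ and all large $n$.

\step{4}{The auxiliary independent set}
Let $w$ be the residual of the constant target $y\equiv\rho$. We show that $\E\|w\|^2\to0$. Let $g$ be $w$ minus its average entry, so that $\sum_vg_v=0$ and $|g_v|\le2$.

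Fix $\eta\in(0,1)$. Consider the stationary Markov chain $G=G_0,G_1,\dots$ that, at each step, opens every edge independently with probability $\eta$ and rematches the freed half-edges uniformly. Its transition operator is $P=U^*U$, where $U$ is conditional expectation given the retained edges. Hence $P$ is positive semidefinite. Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:dirichlet}
\E\|g\|^2-\E\langle g,Pg\rangle=\tfrac12\E\|g(G_0)-g(G_1)\|^2\le3\Delta\eta.
\end{equation}

Choose $k$ with $(1-\eta)^kb<1$. Label both halves of each edge of $G_0$ by the first step in $\{1,\dots,k\}$ at which the edge is opened, or by $\infty$ if there is none. Let $H$ record all half-edge labels and the edges labeled $\infty$. Given $H$, the graphs $G_0$ and $G_k$ are independent. Therefore
\[
\E\langle g,P^kg\rangle\le2\,\E\bigl\|\E[g\mid H]\bigr\|.
\]

For a finite rooted labeled tree $\sigma$, let $V_\sigma$ be the set of vertices whose rooted component in $H$ is isomorphic to $\sigma$. Any two such vertices are related by a relabeling that fixes $H$. So $\E[g_v\mid H]$ is constant on $V_\sigma$, and
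\begin{equation}\label{eq:orbit}
\E\sum_{v\in V_\sigma}\E[g_v\mid H]^2\le2\,\E\Bigl|\sum_{v\in V_\sigma}g_v\Bigr|.
\end{equation}
Condition on $G_0$. The events $\{v\in V_\sigma\}$ are independent for distant vertices, so the last sum has variance $O(n)$. These events have the same probability at all vertices whose ball of a suitable fixed radius is a tree. Since $\sum_vg_v=0$, (F3) shows that the right side of \eqref{eq:orbit} is $O(\sqrt n)$.

The edges labeled $\infty$ form a subcritical percolation. Hence finitely many sets $V_\sigma$ cover all but an arbitrarily small expected fraction of the vertices, and $\E\|\E[g\mid H]\|^2\to0$. Thus $\E\langle g,P^kg\rangle\to0$. Jensen's inequality for the spectral measure of $P$ gives $\E\langle g,Pg\rangle\to0$. As $\eta$ was arbitrary, \eqref{eq:dirichlet} gives $\E\|g\|^2\to0$.

Finally, apply \eqref{eq:separate} to a maximum independent set:
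\[
\|w\|^2\le|\rho-\alpha(G)/n|+\|g\|.
\]
The right side tends to zero in mean.

\step{5}{Final combination}
Apply Proposition~\ref{prop:average} to $I$ and $x=y-w$. Step 4 gives $\E(\alpha(G)-\sum_vx_v)=o(n)$. Together with \eqref{eq:I}, it also gives $\E\Lambda\ge(1-2\rho)\delta n-o(n)$. Hence
\[
\liminf\frac{\E\Gamma}{n^2}\ge\Bigl(\frac{(1-2\rho)\delta}{2\Delta^3}\Bigr)^2>0.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{Degree two}]
A random $2$-regular graph is a union of $o(n)$ cycles whp. So $n/2-o(n)\le\alpha\le\Theta\le n/2$, and the hypothesis $\Delta\ge3$ is necessary.
\end{remark}

\section{The Threshold for Erd\H{o}s--R\'enyi Graphs}\label{sec:ER}

In $G(n,c/n)$ the constant target must be replaced, because the neighborhood of a vertex carries information about whether it is occupied. Moreover, loose edges are plentiful for every $c$. The issue is whether an edge can be loose in one graph and missed in another while having the same neighborhood to arbitrary depth. We show that this happens for every $c>e$.

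\subsection{Two probabilistic ingredients}

Write $T$ for a Poisson$(c)$ Galton--Watson tree, and $T_1,\dots,T_D$ for the subtrees at the children of its root.

\begin{lemma}[No measurable solution]\label{lem:tree}
If $c>e$, there is no measurable function $\varphi$ from rooted trees to $[0,1]$ such that, almost surely,
\begin{equation}\label{eq:rde}
\varphi(T)=\Bigl(1-\sum_{i=1}^D\varphi(T_i)\Bigr)^+.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:tree}. The second ingredient lets us repeat two events without assuming independence.

\begin{lemma}[Simultaneous positivity]\label{lem:both}
Let $(Y_i,\xi_i,\xi_i')_{i\ge1}$ be exchangeable, where the $Y_i$ are i.i.d.\ with law $\mu$ on a Polish space and $\xi_i,\xi_i'\in\{0,1\}$. Put
\[
f_m=\Pp(\xi_1=\dots=\xi_m=1\mid Y_1,\dots,Y_m),
\]
and define $f_m'$ likewise. Then $\E[f_mf_m']\ge(\E[f_1f_1'])^m$.
\end{lemma}

\begin{proof}
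By de Finetti's theorem, the triples are i.i.d.\ given a random parameter $\omega$. By the law of large numbers, the conditional law of $Y_i$ is still $\mu$. Let $p_\omega(y)$ and $p'_\omega(y)$ be the conditional means of $\xi_i$ and $\xi'_i$ given $\omega$ and $Y_i=y$. Then $f_m$ is the average of $\prod_{i\le m}p_\omega(Y_i)$ over $\omega$. With an independent copy $\omega'$ of $\omega$,
\[
\E[f_mf_m']=\E\Bigl(\int p_\omega\,p'_{\omega'}\,d\mu\Bigr)^m.
\]
Now apply Jensen's inequality.
\end{proof}

\subsection{Block coding above the threshold}

\begin{theorem}\label{thm:main}
Let $G=G(n,c/n)$ with $c>0$ fixed.
\begin{enumerate}
\item[(i)] If $c\le e$, then $\Theta(G)=\alpha(G)+o(n)$ whp.
\item[(ii)] If $c>e$, then there is $\varepsilon>0$ such that \eqref{eq:main} holds whp.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), suppose that leaf removal takes $k$ steps. The chosen leaves and isolated vertices form an independent set of size $k$, and the deleted vertices are covered by $k$ cliques. Since $\Theta$ is at most the clique cover number, (F1) gives $\Theta(G)\le k+o(n)\le\alpha(G)+o(n)$.

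For (ii), take $\Delta=3$ in the definition of a loose edge, and let $I$ be a uniformly random maximum independent set of $G$. It suffices to show that every subsequence has a further subsequence along which $\liminf\E\Gamma/n^2>0$.

\step{1}{Passing to the limit}
Pass to a subsequence along which, for every $k$, the following converge jointly in distribution: the rooted graphs $(G,i)$ in the local topology, the indicators $\one_I(i)$ for $i\in[k]$, and the costs $h_G(S)$ for $S\subseteq[k]$. In the limit we obtain i.i.d.\ Galton--Watson trees $T_i$, bits $\iota_i$, and integers $h(S)$. Their joint law is invariant under permutations of the indices. Define
\[
\pi(T_1)=\E[\iota_1\mid T_1],\qquad\varphi(T_1)=\E[h(\{1\})\mid T_1].
\]
Thus $\pi$ is the probability that the root lies in $I$, and $\varphi$ is the probability that it lies in every maximum independent set.

Deleting a fixed number $a$ of vertices does not change this limit. To see this, add $a$ isolated vertices to $G(n-a,c/n)$ and relabel at random. The resulting law has density $\binom Ya/\E\binom Ya$ with respect to the law of $G$, where $Y$ counts isolated vertices. This density tends to $1$ in $L^1$. Note also that, given the remaining graph, the neighbors of the deleted vertices are uniform samples from it.

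\step{2}{Some trees leave the root undecided}
We claim that
\begin{equation}\label{eq:undecided}
\Pp\bigl(\varphi(T)>0\text{ and }\pi(T)<1\bigr)>0.
\end{equation}
We first show that expected costs add:
\begin{equation}\label{eq:add}
\E\bigl[h([k])\mid T_1,\dots,T_k\bigr]=\sum_{i=1}^k\varphi(T_i).
\end{equation}
Put $G_i=G-[i-1]$, so that $h_G([k])=\sum_ih_{G_i}(\{i\})$. Fix $i$ and a radius $r$. Whp the $r$-ball of $i$ is the same in $G$ and in $G_i$. The $r$-balls of the other $k-1$ vertices are whp assembled from balls around uniformly sampled vertices of $G_i$. By (F3), they are asymptotically independent of the pair consisting of $h_{G_i}(\{i\})$ and the ball of $i$. By Step 1, the $i$th summand therefore contributes $\varphi(T_i)$ when tested against any bounded function of the $k$ balls. This proves \eqref{eq:add}.

Now let $S$ be the set of neighbors of vertex $1$, and let $G'=G-1$. Then $h_G(\{1\})=1$ exactly when $h_{G'}(S)=0$, and $1\notin I$ whenever $h_{G'}(S)\ge2$. In the limit, let $D$ be an independent Poisson$(c)$ variable, and form $T$ by attaching $T_1,\dots,T_D$ to a root. Conditionally on $D,T_1,\dots,T_D$, we obtain
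\[
\varphi(T)=\Pp\bigl(h([D])=0\bigr),\qquad1-\pi(T)\ge\Pp\bigl(h([D])\ge2\bigr).
\]
Suppose that \eqref{eq:undecided} fails. Where $\varphi(T)>0$, we have $h([D])\le1$ almost surely, and \eqref{eq:add} gives $\varphi(T)=1-\sum_i\varphi(T_i)$. Where $\varphi(T)=0$, we have $h([D])\ge1$ almost surely, and so $\sum_i\varphi(T_i)\ge1$. Thus $\varphi$ solves \eqref{eq:rde}, contradicting Lemma~\ref{lem:tree}.

\step{3}{Edges that can be both loose and missed}
Condition on $\{1,2\}$ being an edge. The graph rooted at this edge converges locally to a tree $\bT$, consisting of two independent copies of $T$ with their roots joined. Along a further subsequence, the convergence holds jointly with $\one_I(1)$, $\one_I(2)$, and the indicator that the edge is loose for $I$. Let $\lambda(\bT)$ and $\gamma(\bT)$ be the limiting conditional probabilities that the edge is loose for $I$ and missed by $I$, respectively. Then
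\begin{equation}\label{eq:missed}
\gamma(\bT)=1-\pi(\bT,1)-\pi(\bT,2).
\end{equation}
Indeed, let $\psi$ be a bounded local function of a directed edge. Then $\sum_{v\sim u}\psi(u,v)$ is a uniformly integrable local function of $u$. So $\one_I(u)$ may be replaced by $\pi$ when tested against it.

We claim that
\begin{equation}\label{eq:delta}
\delta:=\tfrac c2\,\E[\lambda(\bT)\gamma(\bT)]>0.
\end{equation}
By \eqref{eq:undecided}, there is $\theta>0$ with $\Pp(\varphi\ge\theta,\ \pi<1)>0$. Let $k=\lceil6/\theta\rceil$. Apply Lemma~\ref{lem:both} with $m=k$, $Y_i=T_i$, $\xi_i=1-\iota_i$, and $\xi'_i=\one\{\varphi(T_i)\ge\theta\}$. When all $k$ trees have $\varphi\ge\theta$, the conditional mean of $h([k])$ is at least $6$ by \eqref{eq:add}. So, for a set of tuples $(T_1,\dots,T_k)$ of positive measure, each of the events
\[
\{\iota_1=\dots=\iota_k=0\}\qquad\text{and}\qquad\{h([k])\ge6\}
\]
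has positive conditional probability.

Split the indices into consecutive blocks $S_1,S_2,\dots$ of size $k$, and apply Lemma~\ref{lem:both} to the blocks with $m=8$. Vacating a set that is disjoint from $I$ costs nothing. Hence, for a set of tuples $(T_1,\dots,T_{8k})$ of positive measure, each of the events
\begin{equation}\label{eq:two}
\{h(S_1\cup\dots\cup S_8)=0\}\qquad\text{and}\qquad\{h(S_j)\ge6\text{ for all }j\le8\}
\end{equation}
has positive conditional probability.

With probability bounded away from zero, the root edge is the central edge of an induced $F_2$ whose eight tips have exactly $k$ outside neighbors each, and whose other vertices have none. Given this copy of $F_2$, the rest of the graph is $G(n-14,c/n)$, and the outside neighbors are uniform samples from it. By Step 1, their trees and costs have the limit considered above, and $\bT$ is $F_2$ with $T_1,\dots,T_{8k}$ attached. By Lemma~\ref{lem:force}, the first event in \eqref{eq:two} makes the edge loose and the second makes it missed. This proves \eqref{eq:delta}.

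\step{4}{The auxiliary independent set}
Let $\pi_r$ be the conditional expectation of $\pi(T)$ given the $r$-ball of $T$, extended by zero to balls that are not trees. Then $\varepsilon_r:=\E|\pi-\pi_r|\to0$ as $r\to\infty$. Fix $r$, take the target $y_v=\pi_r(G,v)$, and let $w$ be its residual. We claim that
\begin{equation}\label{eq:residual}
\limsup_{n\to\infty}\E\|w\|^2\le\varepsilon_r.
\end{equation}

\emph{The residual is almost local.}
For $\ell\ge r$, group the vertices by the isomorphism type of their $\ell$-balls. Let $\bar w$ be obtained by averaging $w$ over each group, and put $g=w-\bar w$.

Expand each coordinate in the orthonormal Fourier basis of the independent edge variables~\cite{ODonnell2014}. Superscripts $\le k$ and $>k$ denote the parts of degree at most $k$ and greater than $k$. For a pair $f$ of vertices, let $Z_f$ be the set of vertices within distance $r$ of $f$. Toggling $f$ changes neither $G-Z_f$ nor the target outside $Z_f$, and $\E|Z_f|$ is bounded. The total influence formula and Lemma~\ref{lem:stable} give
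\[
\E\|w^{>k}\|^2\le\frac1k\cdot\frac cn\sum_f\E\|w(G+f)-w(G-f)\|^2\le\frac Ck,
\]
where $C$ depends only on $c$ and $r$.

Let $H$ retain each edge of $G$ independently with probability $1/(2c)$. For large $n$, the squared correlation between an edge variable of $G$ and the corresponding variable of $H$ is at least $1/(4c)$. Hence
\[
\E\|g^{\le k}\|^2\le(4c)^k\,\E\bigl\|\E[g\mid H]\bigr\|^2.
\]
For a finite rooted tree $\sigma$ of height less than $\ell$, let $V_\sigma$ be the set of vertices whose rooted component in $H$ is isomorphic to $\sigma$. Inequality \eqref{eq:orbit} holds by the same symmetry as before.

The probability $\Pp(v\in V_\sigma\mid G)$ depends only on the $\ell$-ball of $v$, and $g$ sums to zero on each group. So $\sum_{v\in V_\sigma}g_v$ has conditional mean zero given $G$. Its conditional variance is at most four times the number of ordered pairs of vertices within distance $2\ell$, which has mean $O(n)$. Thus the right side of \eqref{eq:orbit} is $O(\sqrt n)$.

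Since $H$ has law $G(n,1/(2n))$, the component of a vertex is in the limit a finite tree, of height at least $\ell$ with probability at most $2^{-\ell}$. Therefore $\limsup_n\E\|\E[g\mid H]\|^2\le4\cdot2^{-\ell}$. Combining these bounds,
\[
\E\|g\|^2=\E\langle w,g\rangle=\E\langle w^{>k},g\rangle+\E\langle w,g^{\le k}\rangle
\le2\sqrt{C/k}+2\sqrt{(4c)^k2^{-\ell}}+o(1).
\]
Choosing $k$ large and then $\ell$ large gives
\begin{equation}\label{eq:local}
\lim_{\ell\to\infty}\limsup_{n\to\infty}\E\|w-\bar w\|^2=0.
\end{equation}

\emph{Local weights cannot separate $y$ from $\STAB(G)$ by more than $\varepsilon_r$.}
Let $\psi$ be a function from $\ell$-ball types to $[-1,1]$, viewed as a weight vector on $G$. Put $\alpha_\psi=\max_X\langle\psi,\one_X\rangle$, where $X$ ranges over independent sets.

Toggling a pair changes $n\alpha_\psi$ by at most three times the number of vertices within distance $\ell$ of the pair. This number has bounded second moment, so the Efron--Stein inequality gives $\operatorname{Var}\alpha_\psi=O(1/n)$. Also,
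\[
\E\alpha_\psi\ge\E\langle\psi,\one_I\rangle\to\E[\psi(T)\pi(T)],
\]
while $\langle\psi,y\rangle\to\E[\psi(T)\pi_r(T)]$ in probability. Hence $\langle\psi,y\rangle-\alpha_\psi\le\varepsilon_r+o(1)$ whp.

This bound holds simultaneously for all $\psi$. Indeed, finitely many ball types cover all but an arbitrarily small fraction of the vertices whp, and the values of $\psi$ on these types can be rounded to a finite grid. We may therefore take $\psi=\bar w$. Applying \eqref{eq:separate} to a set $X$ that attains $\alpha_{\bar w}$ gives, whp,
\[
\|w\|^2\le\langle\bar w,y-\one_X\rangle+\|w-\bar w\|\le\varepsilon_r+\|w-\bar w\|+o(1).
\]
Together with \eqref{eq:local}, this proves \eqref{eq:residual}.

\step{5}{Final combination}
Apply Proposition~\ref{prop:average} to $I$ and $x=y-w$. Both $\E\alpha(G)/n$ and $\E\sum_vy_v/n$ tend to $\E\pi(T)$. So \eqref{eq:residual} gives
\[
\limsup_n\frac1n\,\E\Bigl(\alpha(G)-\sum_vx_v\Bigr)\le\sqrt{\varepsilon_r}.
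\]
Each vertex lies in at most three loose edges, so
\[
\liminf_n\frac{\E\Lambda}n\ge\frac c2\,\E\bigl[\lambda(\bT)\bigl(1-\pi_r(\bT,1)-\pi_r(\bT,2)\bigr)\bigr]-3\sqrt{\varepsilon_r}.
\]
The law of $(\bT,1)$ is absolutely continuous with respect to the law of $T$. By \eqref{eq:missed}, the right side therefore tends to $\delta$ as $r\to\infty$. We conclude that $\liminf\E\Gamma/n^2\ge(\delta/54)^2>0$.
\end{proof}

Once a gain exists, the isolated vertices of $G$ prevent any blocklength from being optimal. The mechanism is the classical one behind the disjoint union of $C_5$ and a single vertex.

\begin{corollary}\label{cor:unattained}
Let $c>e$ and $G=G(n,c/n)$. Whp, simultaneously for all $d\ge1$,
\[
\Theta(G)-\alpha(G^{\boxtimes d})^{1/d}\ge\frac{\varepsilon}{3}\Bigl(\frac{e^{-c}}2\Bigr)^{d-1}n.
\]
In particular, no finite blocklength attains the capacity.
\end{corollary}

\begin{proof}
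Whp $G$ has $m\ge e^{-c}n/2$ isolated vertices. Let $G'$ be the rest of the graph. Then
\[
\alpha(G^{\boxtimes d})=\sum_{j=0}^d\binom dj\alpha\bigl((G')^{\boxtimes j}\bigr)m^{d-j}
\le\bigl(\Theta(G')+m\bigr)^d-d\bigl(\Theta(G')-\alpha(G')\bigr)m^{d-1}.
\]
With Shannon's inequality $\Theta(G)\ge\Theta(G')+m$~\cite{Shannon1956}, this gives $\Theta(G)=\Theta(G')+m$. Hence
\[
\Theta(G)^d-\alpha(G^{\boxtimes d})\ge d\bigl(\Theta(G)-\alpha(G)\bigr)m^{d-1}.
\]
The left side is at most $dn^{d-1}\bigl(\Theta(G)-\alpha(G^{\boxtimes d})^{1/d}\bigr)$. Now use \eqref{eq:main}.
\end{proof}

\begin{remark}[\textbf{Consequence for upper bounds}]
In the ranges covered by \eqref{eq:main}, every upper bound on $\Theta$ exceeds $\alpha$ by $\Omega(n)$. This applies to the Lov\'asz theta function, to the fractional packing number, and to any other bound on $\alpha$ that is submultiplicative under the strong product. None of them can certify the independence number of these graphs to within $o(n)$.
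\end{remark}

\section{Concluding Remarks and Open Problems}

The private pairs and auxiliary sets found by search in powers of odd cycles occur in abundance in sparse random graphs. For $G(n,c/n)$ they yield a constant-factor improvement over one-use codes in exactly the range where any block code can do so.

Three questions remain. First, how large is the gain? Our argument uses compactness and gives no rate, either as $c\downarrow e$ or as the degree grows. In particular, it does not decide whether $\Theta/\alpha$ stays bounded for large degrees, which is the sparse counterpart of Alon's conjecture. Second, does Corollary~\ref{cor:unattained} have an analogue for random regular graphs, which have no isolated vertices? Third, does $\Theta(G)/n$ converge for random regular graphs and for $G(n,c/n)$ with $c>e$?

\section*{Disclosure of AI Use}
This paper was written by an AI system. Its proofs do not depend on any computer calculation.

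\appendix
\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Suppose that $\varphi$ solves \eqref{eq:rde}. Call $\varphi(T)$ the \emph{value} of $T$, let $\nu$ be its law, and let $x,y$ be independent with law $\nu$. We use the Mecke formula for the Poisson family of subtrees:
\[
\E\sum_{i=1}^DF(T_i,T\setminus T_i)=c\,\E F(T',T),
\]
where $T'$ is an independent copy of $T$.

Attaching $T'$ to the root of $T$ gives a tree whose law is absolutely continuous with respect to that of $T$. If $T$ and $T'$ have values $y$ and $x$, the new tree has value $(y-x)^+$. So the support $\Sigma$ of $\nu$ is closed under this operation. Also, $\nu$ has atoms at $0$ and $1$.

If $\Sigma$ has a least positive element, repeated subtraction shows that $\Sigma=\{0,\frac1m,\dots,1\}$ for some $m$. Otherwise $\Sigma$ has arbitrarily small positive elements, and $\Sigma=[0,1]$.

\step{1}{We have $c\,\E y>1$}
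If $\Sigma=\{0,1\}$, then $p=\E y$ satisfies $p=e^{-cp}$. So $cp\,e^{cp}=c>e$, and $cp>1$.

Otherwise let $\beta=\nu((0,1))>0$. Suppose that the root has value $z\in(0,1)$. Then its children of positive value have values $x_i\in(0,1)$ summing to $1-z$. Removing such a child changes the value of the root to $y_i=z+x_i>x_i$, and these $y_i$ sum to at least $1$. The Mecke formula gives
\[
c\,\E[y;\ 0<x<1,\ x<y]\ge\beta.
\]
Since $\Pp(0<y\le x<1)>0$, the left side is strictly less than $c\,\E[y;\ 0<x<1]=c\beta\,\E y$.

\step{2}{Intervals are transmitted along many paths}
Say that $(y_1,\dots,y_j)$ \emph{transmits} an interval $J\subseteq[0,1]$ if, for every $z_0\in J$, all the numbers $z_i=y_i-z_{i-1}$ are nonnegative. In that case the composition of the maps $z\mapsto(y_i-z)^+$ is an isometry on $J$. Let $N_j(J)$ be $c^j$ times the probability that $j$ independent samples from $\nu$ transmit $J$.

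We claim that there are $\kappa>0$, $j\ge1$, and a finite family $\mathcal J$ of intervals such that:
\begin{enumerate}
\item[(a)] every interval of length at least $\kappa$ with endpoints in $\Sigma$ meets some $J\in\mathcal J$ in length at least $\kappa$;
\item[(b)] $N_j(J)\ge4$ for every $J\in\mathcal J$.
\end{enumerate}

Suppose first that $\Sigma=\{0,\frac1m,\dots,1\}$. Take $\kappa=1/m$ and the intervals $J_a=[\frac{a-1}m,\frac am]$. Then $N_j(J_a)=(M^j\one)_a$, where $M_{ab}=c\,\nu(\{\frac{a+b-1}m\})$. This nonnegative matrix is symmetric and has a positive first row, so it is primitive. Its average row sum is $c\,\E y>1$. By the Perron--Frobenius theorem, $N_j(J_a)\to\infty$ for every $a$.

Suppose now that $\Sigma=[0,1]$. The operator
\[
(Mf)(z)=c\,\E\bigl[f(y-z)\one\{y\ge z\}\bigr]
\]
is bounded and self-adjoint on $L^2[0,1]$. Its Rayleigh quotient at the constant function is $c\,\E y>1$. Choose a small $\eta>0$, with $1/\eta$ an integer, such that the compression $M_\eta$ to $L^2[\eta,1-\eta]$ still has Rayleigh quotient $\tau>1$ at the constant function.

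By Jensen's inequality for the spectral measure, the average of $M_\eta^{2i}\one$ is at least $\tau^{2i}$. So for every $i$ there is $z\in[\eta,1-\eta]$ with $(M_\eta^{2i}\one)(z)\ge\tau^{2i}$. A sequence that keeps $z$ inside $[\eta,1-\eta]$ transmits $[z-\eta,z+\eta]$. Hence $N_{2i}([z-\eta,z+\eta])\ge\tau^{2i}$.

Take $\kappa=\eta/4$, and let $\mathcal J$ consist of the intervals $[a,a+2\kappa]\subseteq[0,1]$ with $a\in\kappa\mathbb Z$. Property (a) holds. If $y_1\in[a+2\kappa,a+3\kappa]$ and $y_2\in[z,z+2\kappa]$, then $(y_1,y_2)$ transmits $[a,a+2\kappa]$ and maps it into $[z-\eta,z+\eta]$. Since $\nu$ has full support and an atom at $1$, this event has probability at least some $p_0>0$ independent of $a$ and $z$. Therefore $N_{2i+2}(J)\ge c^2p_0\tau^{2i}$ for all $J\in\mathcal J$, and (b) follows.

\step{3}{Disagreements cannot die out}
A \emph{level-$\ell$ pair} consists of two Galton--Watson trees that agree to depth $\ell$ and are independent below it. Let $p_\ell$ be the probability that their values differ by at least $\kappa$. Since $\varphi$ is measurable, martingale convergence gives $p_\ell\to0$. Also $p_\ell>0$, because the common part may be a path whose last vertex has value $0$ in one tree and $1$ in the other.

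Consider a level-$(\ell+j)$ pair. Its vertices at depth $j$ carry independent level-$\ell$ pairs. Call such a vertex $v$ \emph{split} if its two values $x,x'$ differ by at least $\kappa$. In that case choose $J\in\mathcal J$ by (a), as a function of the unordered pair $\{x,x'\}$.

Let $y_i$ and $y_i'$ be the two values of the $i$th ancestor of $v$ after the branch containing $v$ is removed. Call $v$ \emph{good} if it is split and both $(y_1,\dots,y_j)$ and $(y_1',\dots,y_j')$ transmit $J$.

By the Mecke formula, the expected number of good vertices is $c^j$ times the corresponding probability for independent pairs $(x,x')$ and $(y_i,y_i')$, of levels $\ell$ and $\ell+i$. For fixed $J$, transmission is a measurable property of $j$ trees. So it has the same outcome in the two copies with probability tending to one as $\ell\to\infty$. By (b), the expected number of good vertices is at least $(4-o(1))p_\ell$.

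The expected number of pairs of split vertices is $O(p_\ell^2)$. Hence the event $\mathcal E$ that exactly one vertex is split, and that this vertex is good, has probability at least $(4-o(1))p_\ell$.

On $\mathcal E$, the two root values are $f(x)$ and $f'(x')$, where $f$ and $f'$ are monotone in the same direction and isometric on $J$. Exchanging the two subtrees at the split vertex is a measure-preserving involution of $\mathcal E$. It changes the root values to $f(x')$ and $f'(x)$. Moreover,
\[
\bigl|\bigl(f(x)-f'(x')\bigr)-\bigl(f(x')-f'(x)\bigr)\bigr|
=|f(x)-f(x')|+|f'(x)-f'(x')|\ge2\kappa.
\]
So the root values differ by at least $\kappa$ either before or after the exchange. It follows that
\[
p_{\ell+j}\ge\tfrac12\Pp(\mathcal E)\ge(2-o(1))\,p_\ell.
\]
This is impossible for a positive sequence tending to zero. \qed

\end{document}
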